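# On the Power of Client-Level Private Federated Learning for Online Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether federated learning is still necessary for online sparse linear regression when the entire stream of each client must be $\varepsilon$-differentially private. There are $M$ clients and $T$ rounds. A client predicts from $b$ of $d$ attributes and then sees $k\ge2$ more. The streams are arbitrary bounded sequences fixed in advance. Let $V=(d/k)^{\min\{b,2\}}$. For fixed $b$, $d\ge 2b$, $T\ge V$ and $\varepsilon\le1$, we prove that the minimax regret with a trusted server is
$$\tilde\Theta\Big(M\sqrt T+\sqrt{VT}\,\min\{M,\ \sqrt M+1/\varepsilon\}\Big).$$
Thus privacy costs only polylogarithmic factors once $\varepsilon\ge M^{-1/2}$, with no assumption that clients resemble one another.

With an untrusted server, collaboration divides the regret by at least $\min\{\sqrt V,(1+\varepsilon^2M)^{1/\max\{b,2\}}\}$, up to polylogarithmic factors. This is optimal for $b\le2$. For fixed $k$ and sufficiently large $d$ and $T$, an exponent of order $1/b$ is unavoidable. Our algorithms take time exponential in $b$.

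## 1 Introduction

In online sparse linear regression (OSLR), a learner sees only a few attributes of each instance (Foster et al., 2016). In the version with decentralized data (OSLR-DecD), client $j\in[M]$ meets an example $(\mathbf x^j_t,y^j_t)$ in round $t\in[T]$ and outputs a prediction $\hat y^j_t$. The clients compete with one $b$-sparse vector:
$$\mathrm{Reg}(\mathbf w)=\sum_{j=1}^M\sum_{t=1}^T\Big[(\hat y^j_t-y^j_t)^2-(\mathbf w^\top\mathbf x^j_t-y^j_t)^2\Big].$$

With full information, collaboration does not improve the worst-case regret (Patel et al., 2023). The paper that introduced the algorithm FedAMRO, cited here as [Fed], argued that federated learning (FL) becomes necessary when attributes are limited.

The reason to federate instead of pooling data is privacy, and a noncooperative algorithm is perfectly private. A fair comparison should therefore require a privacy guarantee from the federated algorithm. FedAMRO masks its messages, but they are not differentially private. One of them is multiplied by the label, so it reveals that the label is nonzero.

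The natural unit of protection is a client's whole stream. One stream can change a cumulative loss by order $T$, and a private shared model indeed suffers linear regret (Proposition 1). The usual remedy is to assume that clients draw samples from similar distributions, which is not available here. This leaves the question: *Is FL still necessary when every client's stream is both arbitrary and private?*

We show that it is, and we measure by how much.

### 1.1 Main Results

Throughout, the adversary is oblivious, $b$ is fixed, $d\ge2b$, $k\ge2$, $T\ge V$ and $0<\varepsilon\le1$. The best noncooperative regret is $\tilde\Theta(M\sqrt{VT})$. The *gain* of a class of algorithms is this quantity divided by the minimax regret of the class.

(1) **Trusted server.** The gain is $\tilde\Theta(\min\{\sqrt V,\sqrt M,1+\varepsilon M\})$ (Theorems 1 and 3). Without privacy it is $\tilde\Theta(\min\{\sqrt V,\sqrt M\})$.

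(2) **Untrusted server.** Up to polylogarithmic factors, the gain lies between
$$\min\{\sqrt V,(1+\varepsilon^2M)^{1/\max\{b,2\}}\}\quad\text{and}\quad\min\{\sqrt V,(1+\varepsilon^2M)^{1/2}\}$$
(Theorems 2 and 3). The two bounds agree for $b\le2$.

(3) **The sparsity enters the exponent.** Fix $b\ge50$ and $k$. For every $M$, if $d$ and then $T$ are large enough, the gain with an untrusted server is $O(M^{150/b})$ (Theorem 4). For $b>300$, a trusted server is therefore polynomially better even at $\varepsilon=1$.

In particular, suppose that $V$ exceeds a sufficiently large polylogarithm. Then FL becomes necessary at $\tilde\Theta(1/\varepsilon)$ clients with a trusted server, and at $\tilde\Theta(1/\varepsilon^2)$ clients without one. Both thresholds depend on $d$ only through logarithms.

### 1.2 Technical Contributions

The first technique reduces a client's influence from $T$ to $\tilde O(\sqrt{VT})$ on arbitrary data. A client reports the advantage of a hypothesis over the client's *own* learner. Local learning keeps this advantage from becoming very positive. A mixture of stopping rules keeps it from becoming very negative, without biasing its estimated increments.

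The second replaces private selection among all hypotheses by one monotone scalar process per client and layer. This avoids a polynomial dependence on $d$ in the number of clients needed by an untrusted server.

The third is a lower bound that plants one clique in the private random graphs of all clients. A client's messages are almost useless unless it has examined the whole clique, and its attribute budget makes this unlikely.

## 2 Related Work

For one client, Cao et al. (2026) prove an upper bound of order $(d/k)\sqrt{T\ln\binom db}$ and a lower bound of order $\sqrt{dT/(b(b+k))}$. For fixed $b$, FedAMRO has regret $\tilde O(M\sqrt T+(d/k)\sqrt{MT})$ plus lower-order terms. Li et al. (2024) study the necessity of collaboration in online model selection. These works do not provide differential privacy.

Asi et al. (2023) and Gao et al. (2024) study private adversarial prediction where a single example is protected. Client-level guarantees are known for stochastic data, both in learning (Levy et al., 2021) and in linear contextual bandits (Huang et al., 2023). Bietti et al. (2022) show that personalization improves privacy trade-offs in the stochastic setting. We know of no earlier client-level guarantee that beats all noncooperative algorithms on adversarial streams.

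Several ingredients are borrowed.

- Improving a baseline in layers, using sampled experts, comes from memory-bounded prediction (Peng & Zhang, 2023; Peng & Rubinstein, 2023).
- The preprint [Sub] obtains near-optimal private prediction by following polylogarithmically many experts. Our chain shares this feature, which we do not claim as new.
- Publishing a private signal that clients combine with their own data is the billboard method (Hsu et al., 2014).
- Our geometric mixture of stopping rules is in the spirit of Even-Dar et al. (2008).
- The lower bounds use the factorization of locally private transcripts (see Joseph et al., 2019), planted-clique calculations of the kind in Feldman et al. (2017), and edge-by-edge counting in pseudorandom graphs (see Conlon et al., 2014).

## 3 Preliminaries and Problem Setting

**Notations.** Instances lie in $[-1,1]^d$. Labels and predictions lie in $[-1,1]$. The competitors form $\mathcal W_b=\{\mathbf w:\|\mathbf w\|_0\le b,\ \|\mathbf w\|_1\le1\}$. For fixed $b$, these norms are equivalent to the Euclidean norms on $b$ coordinates used in [Fed]. Put
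$$b'=b+k\le d,\qquad r=\min\{b,2\},\qquad V=(d/k)^r.$$
The symbols $\tilde O$ and $\tilde\Theta$ hide factors that depend on $b$ and powers of $\ln(dMT)$.

**Protocol.** All streams are fixed in advance, and $T\ge2$ is known. In each round, a client chooses at most $b$ attributes, observes them, and predicts any function of them. It then sees the label and up to $k$ more attributes. Clients communicate with the server between rounds. The regret of an algorithm is the supremum of $\mathbb E[\mathrm{Reg}(\mathbf w)]$ over streams and $\mathbf w\in\mathcal W_b$.

**Privacy.** An algorithm is *jointly $\varepsilon$-private* (Kearns et al., 2014) if replacing one client's whole stream changes the probability of any event in the joint view of the other clients by a factor of at most $e^\varepsilon$. Here the server is trusted.

It is *locally $\varepsilon$-private* if, for every client and every fixed sequence of incoming messages, the laws of its outgoing message sequence under any two streams are within a factor $e^\varepsilon$. Here nobody is trusted. Local privacy implies joint privacy.

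We use the following form of AboveThreshold (Dwork & Roth, 2014, Theorem 3.23). Suppose that adaptively chosen queries have sensitivity $s$. Add $\mathrm{Lap}(2s/\varepsilon')$ noise once to a threshold and independent $\mathrm{Lap}(4s/\varepsilon')$ noise to each query. Reporting only the first query that reaches the threshold is $\varepsilon'$-private.

The next observation shows that clients must personalize.

**Proposition 1.** *Suppose that clients predict with linear hypotheses issued by the server, and that the sequence of all issued hypotheses is $\varepsilon$-private with respect to each stream, where $\varepsilon\le1$. Then the regret is at least $e^{-2}T\min\{M,1/\varepsilon\}$.*

*Proof.* Give $g=\min\{M,\lceil1/\varepsilon\rceil\}$ clients the constant example $(\mathbf e_1,y)$, where $y=\pm1$. Give the others zeros. The two laws of the hypotheses are within a factor $e^{g\varepsilon}\le e^2$. Since $(w_1-1)^2+(w_1+1)^2\ge2$, the two regrets sum to at least $2e^{-2}gT$. ∎

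## 4 A Chain of Local Learners

Both algorithms give each client a chain of $L$ layers that run simultaneously. For each layer, the server publishes at most one set of attributes. A client uses that set only when it improves on the preceding layer.

Let $C_0$ be a sufficiently large absolute constant, and set
$$\Lambda=\lceil C_0b\log_2(dMT)\rceil,\quad L=\Lambda^{10},\quad \Gamma=\Lambda^2L,\quad \delta_*=\Gamma\sqrt T,\quad \delta_K=\Gamma\sqrt{VT/K^r}.$$
We do not optimize the powers of $\Lambda$.

Let $\mathcal V$ consist of the vectors in $\mathcal W_b$ whose entries are multiples of $1/(bMT)$. Then $|\mathcal V|\le(3bdMT)^b$, and restricting the competitors to $\mathcal V$ changes the regret by at most $4$. Write $\mathcal V(A)$ for the vectors of $\mathcal V$ supported in $A$. Let $c^j_t(\mathbf w)=\frac14(\mathbf w^\top\mathbf x^j_t-y^j_t)^2\in[0,1]$.

**Probes.** A client has at most $4L$ tasks, and each task names a set $A$ of attributes. After predicting, the client picks one task uniformly and reads a uniform $k$-subset of that task's set, or the whole set if it is smaller.

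For $\mathbf w\in\mathcal V(A)$, the loss $c^j_t(\mathbf w)$ is a sum of monomials in at most $r$ attributes, whose absolute values sum to at most $1$. A task estimates the loss by summing the monomials that it observed, each divided by the probability of observing it. The estimate $\hat c$ is unbiased, and Cauchy–Schwarz gives
$$|\hat c|\le8LV_A,\qquad \mathbb E[\hat c^2]\le8LV_A,\qquad V_A:=\max\{1,|A|/k\}^r.\tag{1}$$

Fixed Share (Herbster & Warmuth, 1998) below means exponential weights on these estimates, mixed in each round with weight $1/T$ on the uniform distribution.

---
**Algorithm 1** The chain on one client, in round $t$

1. Draw $\mathbf w^0_t$ from Fixed Share over $\mathcal V$. This task probes $[d]$.
2. For $\ell=1,\dots,L$:
   - If layer $\ell$ has published a set $A$, draw $\mathbf u^\ell_t$ from Fixed Share over $\mathcal V(A)$, which probes $A$. Otherwise let $\mathbf u^\ell_t=\mathbf w^{\ell-1}_t$.
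   - Draw $\mathbf w^\ell_t\in\{\mathbf w^{\ell-1}_t,\mathbf u^\ell_t\}$ from Fixed Share over these two experts, which probes the union of their supports.
3. Predict with $\mathbf w^L_t$, make one probe, and update.
---

Fix a layer $\ell$. The *advantage* of $\mathbf w$ on client $j$, and the regret of the preceding layer, are
$$X^j_t(\mathbf w)=\sum_{s\le t}\big[c^j_s(\mathbf w^{j,\ell-1}_s)-c^j_s(\mathbf w)\big],\qquad R_{\ell-1}=\max_{\mathbf w\in\mathcal V}\sum_jX^j_T(\mathbf w).$$
Appendix A defines a concentration event $\mathcal E$ of probability at least $1-2^{-\Lambda/2}$.

**Lemma 1.** *On $\mathcal E$, the following hold for every layer.*

(a) *$X^j_t(\mathbf w)-X^j_s(\mathbf w)\le\delta_1+L\delta_*$ for all $s\le t$. Also $R_\ell\le R_{\ell-1}+3M\delta_*$.*

(b) *Suppose that $A$ is published after round $s$, and that $\mathbf u^\ell$ then has regret at most $\delta$ to $\mathcal V(A)$ on every interval. Let $g_j=\max_{\mathbf w\in\mathcal V(A),\,t\ge s}[X^j_t(\mathbf w)-X^j_s(\mathbf w)]$. Then*
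$$R_\ell\le R_{\ell-1}-\sum_j(g_j-\delta)_++3M\delta_*.$$

**Selection rule.** The server needs a candidate whose score will continue to rise after publication. Let $\mathcal C$ be a set of at most $2^\Lambda$ candidates, with scores $F_t(a)$ and noisy scores $\tilde F_t(a)$. Before round 1, the server draws

- a level $z=(1+1/\Lambda)^i$, with $i$ uniform in $\{-2\Lambda^2,\dots,2\Lambda^2\}$;
- a rate $\pi$ uniform in $\{2^{-1},\dots,2^{-\Lambda-1}\}$;
- a sample $\mathcal C'$ containing each candidate independently with probability $\pi$.

It publishes the first $a\in\mathcal C'$ for which $\tilde F_t(a)\ge z(1+\frac1{4\Lambda})$.

**Lemma 2.** *Fix the scores and let $F^*=\max_{a,t}F_t(a)$. Suppose that $2^{-\Lambda}\le F^*\le2^\Lambda$ and $F_0(a)\le F^*/4$ for all $a$. With probability at least $1/(160\Lambda^3)$, the pair $(z,\mathcal C')$ has the following property. Whenever $\|\tilde F-F\|_\infty\le F^*/(16\Lambda)$, some $a$ is published after some round $s$, and for some $t\ge s$,*
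$$F_t(a)\ge F^*/4,\qquad F_t(a)-F_{s-1}(a)\ge F_t(a)/(4\Lambda).$$

## 5 Private Federated Algorithms for OSLR-DecD

It remains to define scores that can be monitored privately.

### 5.1 Scoring for a Trusted Server

The candidates are the vectors $\mathbf w\in\mathcal V$, and publishing $\mathbf w$ means publishing its support. Let $\hat X^j_t(\mathbf w)$ be the estimate of $X^j_t(\mathbf w)$ from the task that probes $[d]$. Put $B_0=(L+3)\delta_1$ and $B=7\Lambda B_0$.

For $i\in[\Lambda]$, let $\tau_i$ be the first round in which $\hat X^j_t(\mathbf w)\le-6iB_0$. Define
$$Y^j_t(\mathbf w)=\sum_{i=1}^\Lambda\lambda_i\,\hat X^j_{t\wedge\tau_i}(\mathbf w),\qquad \lambda_i=\frac{2^i}{2^{\Lambda+1}-2}.\tag{2}$$
The client uploads $Y^j_t(\mathbf w)$ clipped to $[-B,B]$, and $F_t(\mathbf w)$ is the sum of the uploads. The server runs the selection rule through AboveThreshold, with sensitivity $2B$ and $\varepsilon'=\varepsilon/L$. We call this algorithm **JointChain**.

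### 5.2 Scoring for an Untrusted Server

Assume $\varepsilon^2M\ge1$. Let $\bar K$ be the largest power of two with $\bar K\le d/k$ and $\bar K^b\le\varepsilon^2M$.

Each layer draws $K$ uniformly from $\{1,2,4,\dots,\bar K\}$ and splits $[d]$ into $K$ chunks of size at most $\lceil d/K\rceil$. The candidates, called *blocks*, are the $K^b$ tuples of $b$ chunks. We identify a block with the union of its chunks.

Each client is assigned an independent uniform block $A_j$. For a block $A$, a scoring task probes $A\cup\mathrm{supp}(\mathbf w^{\ell-1}_t)$. This yields estimates $\hat X^{j,A}_t(\mathbf w)$ for $\mathbf w\in\mathcal V(A)$. With $\mu_K=20\Lambda\delta_K$ and $h_K=\Lambda\mu_K$, let
$$\hat m^j_t(A)=\max_{0\le s\le t,\ \mathbf w\in\mathcal V(A)}\hat X^{j,A}_s(\mathbf w),\qquad \phi^j_t(A)=\min\Big\{1,\ \exp\frac{\hat m^j_t(A)-h_K}{\mu_K}\Big\}.\tag{3}$$
The process $\phi^j_t(A)$ starts at $e^{-\Lambda}$ and is nondecreasing.

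The client computes it only for $A=A_j$ and releases it by the tree mechanism (Dwork et al., 2010; Chan et al., 2011). At the end of each dyadic interval, it sends the increment over that interval plus $\mathrm{Lap}(2\Lambda L/\varepsilon)$ noise. The server adds at most $\Lambda$ of these messages to $e^{-\Lambda}$ to obtain $\tilde\phi^j_t$. It applies the selection rule to
$$\tilde F_t(A)=\frac{K^b}{M}\sum_{j:A_j=A}\tilde\phi^j_t .$$
We call this algorithm **LocalChain**.

## 6 Main Results

In all theorems, $k\ge2$, $T\ge V$ and $0<\varepsilon\le1$.

### 6.1 Upper Bounds on the Regret

**Theorem 1.** *JointChain is jointly $\varepsilon$-private, and its regret is at most*
$$\Lambda^{O(1)}\Big(M\sqrt T+\sqrt{VMT}+\sqrt{VT}/\varepsilon\Big).$$

**Theorem 2.** *If $\varepsilon^2M\ge1$, then LocalChain is locally $\varepsilon$-private, and its regret is at most*
$$\Lambda^{O(1)}\Big(M\sqrt T+\frac{M\sqrt{VT}}{(\varepsilon^2M)^{1/\max\{b,2\}}}\Big).$$

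The exponents of $\Lambda$ are absolute, so these prefactors are polynomial in $b$. Predicting with $\mathbf w^0_t$ needs no communication and has regret $\tilde O(M\sqrt{VT})$. This covers the remaining values of $\varepsilon$.

### 6.2 Lower Bounds on the Regret

**Theorem 3.** *Let $d\ge2b$. There is $c>0$, depending only on $b$, such that:*

(a) *every algorithm has regret at least $c(M\sqrt T+\sqrt{VMT})$;*

(b) *every jointly $\varepsilon$-private algorithm has regret at least $c\sqrt{VT}\min\{M,1/\varepsilon\}$;*

(c) *every locally $\varepsilon$-private algorithm has regret at least $c\sqrt{VT}\min\{M,\sqrt M/\varepsilon\}$.*

A noncooperative algorithm is private for every $\varepsilon$, so (b) shows that its regret is at least $cM\sqrt{VT}$. Table 1 collects the resulting rates.

Table 1: Minimax regret, up to the factors hidden by $\tilde\Theta$.

| Class of algorithms | Minimax regret |
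|---|---|
| Noncooperative | $M\sqrt{VT}$ |
| Federated, no privacy | $M\sqrt T+\sqrt{VMT}$ |
| Jointly private | $M\sqrt T+\sqrt{VT}\min\{M,\sqrt M+1/\varepsilon\}$ |
| Locally private, $b\le2$ | $M\sqrt T+\sqrt{VT}\min\{M,\sqrt M/\varepsilon\}$ |

The last row does not extend to large $b$.

**Theorem 4.** *Fix $b\ge50$ and $k$. There is $c>0$ with the following property. For every $M$, all sufficiently large $d$ (depending on $b,k,M$), and all sufficiently large $T$ (depending also on $d$), every locally $1$-private algorithm has regret at least $c\,M^{1-150/b}\sqrt{VT}$.*

## 7 Conclusion

Collaboration in OSLR-DecD survives the protection of entire client streams, even when those streams are arbitrary. With a trusted server and $\varepsilon\ge M^{-1/2}$, the full gain remains up to polylogarithmic factors. With an untrusted server and high dimension, the gain is polynomial in $M$ with an exponent of order $1/b$.

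We have not determined the exact local rate for $b\ge3$. Our algorithms are inefficient on the clients as well as on the server, and they carry large logarithmic factors. Adaptive adversaries are not covered.

## A Technical Lemmas

We take $C_0$ large enough that $2^{\Lambda/2}$ exceeds each of the finitely many polynomials in $|\mathcal V|,d,M,T,\Lambda$ that occur below. The letter $C$ denotes constants. They are absolute and independent of $C_0$ in Appendices A–C. They may depend on $b$ in Appendix D, and on $b$ and $k$ in Appendix E.

We use Freedman's inequality (Freedman, 1975) in the following form. If a martingale has increments bounded by $a$ and total conditional variance at most $s^2$, then all its values are $O(s\sqrt\Lambda+a\Lambda)$ with probability at least $1-e^{-2\Lambda}$.

**Lemma 3.** *Consider a task whose sets satisfy $V_A\le U\le V$. Each statement below fails with probability at most $2^{-\Lambda}$.*

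(i) *Take $n\ge T$ examples. Before each probe, choose a weight in $[0,1]$ and a hypothesis supported in the task's set. Then every partial sum of the weighted errors $\hat c-c$ is at most $\Gamma\sqrt{Un}/(6b)$ in absolute value.*

(ii) *With $v=8LU$ and learning rate $\eta=\min\{1/v,\sqrt{\Lambda/(vT)}\}$, Fixed Share has regret at most $\Gamma\sqrt{UT}/(3b)$ to every expert on every interval.*

*Proof.* By (1) and Freedman's inequality, the sums in (i) are $O(\sqrt{vn\Lambda}+v\Lambda)=O(L\Lambda\sqrt{Un})$, because $U\le n$. Since $\Lambda\ge C_0b$, this proves (i).

For (ii), let $\mathbf p_t$ be the distribution over the $N\le|\mathcal V|$ experts. We have $p_t(a)\ge1/(NT)$ and
$$\ln\frac{p_{t+1}(a)}{p_t(a)}\ge\ln(1-1/T)-\eta\hat c_t(a)+\eta\langle\mathbf p_t,\hat c_t\rangle-\eta^2\langle\mathbf p_t,\hat c_t^2\rangle .$$
Summing over an interval bounds the estimated regret by $(\ln(NT)+2)/\eta+\eta\sum_t\langle\mathbf p_t,\hat c_t^2\rangle$.

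The terms of the last sum lie in $[0,v^2]$ and have conditional mean at most $v$. By Freedman's inequality their sum is $O(vT+v^2\Lambda)$. The same inequality controls the estimation errors and the random draws from $\mathbf p_t$. A union bound over intervals and experts gives regret $O(\sqrt{vT\Lambda}+v\Lambda)$. ∎

Three kinds of sets are probed.

- The set $[d]$ has $V_A=V$.
- A set of at most $2b$ attributes has $V_A\le b^2$.
- A block together with one support has at most $3bd/K$ attributes, so $V_A\le9b^2V/K^r$.

The corresponding interval regrets and errors $|\hat X-X|$ are at most $\delta_1$, $\delta_*$ and $\delta_K$. For the first kind, weighted errors summed over all clients are at most $\sqrt M\delta_1$.

Let $\mathcal E$ be the event that all these bounds hold wherever they are used, that every Laplace variable is at most $\Lambda$ times its scale in absolute value, and that (6) below holds for LocalChain. A union bound gives $\mathbb P(\mathcal E)\ge1-2^{-\Lambda/2}$.

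**Proof of Lemma 1.** On any interval, each layer loses at most $\delta_*$ more than the preceding one, and layer $0$ loses at most $\delta_1$ more than $\mathbf w$. This proves (a).

For (b), let $(\mathbf w,t)$ attain $g_j$. On $(s,t]$, layer $\ell$ loses at most $\delta_*+\delta$ more than $\mathbf w$. On each of $[1,s]$ and $(t,T]$, it loses at most $\delta_*$ more than layer $\ell-1$. So it improves on layer $\ell-1$ by at least $g_j-\delta-3\delta_*$. The improvement is also at least $-\delta_*$. Sum the larger of the two bounds over $j$. ∎

**Proof of Lemma 2.** Let $z_i=(1+1/\Lambda)^i$, and let $n_i$ count the candidates whose score ever reaches $z_i$. Let $i_0$ be the largest index with $z_{i_0}\le F^*$. Since $n_{i_0}\ge1$ and $|\mathcal C|\le2^\Lambda$, some $i\in[i_0-\Lambda,i_0-1]$ has $n_i\le2n_{i+1}$. This index satisfies $|i|\le2\Lambda^2$ and $z_i\ge F^*/4$.

With probability at least $1/(10\Lambda^3)$, the server draws this $i$ and a rate $\pi\in(\frac1{4n_i},\frac1{2n_i}]$. Then, with probability at least $n_{i+1}\pi(1-n_i\pi)\ge1/16$, exactly one sampled candidate $a$ reaches $z$, and it also reaches $z(1+1/\Lambda)$ in some round $t$.

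The noise is at most $z/(4\Lambda)$. Hence only $a$ can be published, and it is published after some round $s\le t$. Either $s=1$ or the test failed in round $s-1$. In both cases $F_{s-1}(a)\le z(1+\frac1{2\Lambda})$. Both inequalities follow. ∎

We separate two kinds of randomness. *Client coins* drive the task choices, probes and Fixed Share draws. *Layer coins* are a layer's level, rate, sample, scale, block assignment and Laplace noise. The behaviour of layers below $\ell$ does not depend on the coins of layer $\ell$ or of higher layers.

**Lemma 4.** *Suppose that each layer is "lucky" with probability at least $1/(160\Lambda^4)$, given the client coins and the coins of lower layers, and that this event does not depend on higher layers. Suppose that on $\mathcal E$, every lucky layer with $R_{\ell-1}\ge R^\circ$ satisfies*
$$\sum_j(g_j-\delta)_+\ge R_{\ell-1}/(640\Lambda^3).\tag{4}$$
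*Then the regret of the chain is $O(R^\circ+LM\delta_*)$.*

*Proof.* By a Chernoff bound, at least $\Lambda^5$ layers are lucky, except with probability $e^{-\Lambda}$. Let $D_\ell=(R_\ell-R^\circ)_+$. On $\mathcal E$, Lemma 1 gives
$$D_\ell\le\Big(1-\frac{\mathbb I\{\ell\text{ is lucky}\}}{640\Lambda^3}\Big)D_{\ell-1}+3M\delta_* .$$
Since $D_0\le MT$, we get $D_L\le1+3LM\delta_*$. The regret is at most $4R_L+4$, and the failure events contribute $O(1)$ to its expectation. ∎

## B Proof of Theorem 1

### B.1 Privacy

Fix the client coins, the levels and samples, and a complete sequence of publications. Every upload is then determined by the stream of its own client. Replacing one stream changes every query by at most $2B$.

The probability of the fixed sequence is a product of $L$ AboveThreshold probabilities, and each changes by a factor of at most $e^{\varepsilon/L}$. The other clients' views are functions of their own streams, their coins and the publications. This proves joint privacy.

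### B.2 Analyzing the Stopped Scores

Work on $\mathcal E$, and omit $j$ and $\mathbf w$. By Lemma 1(a), $\hat X_t-\hat X_s\le B_0$ for $s\le t$. A single step has size at most $1+2\delta_1\le B_0$. Therefore
$$-(6i+1)B_0\le\hat X_{t\wedge\tau_i}\le B_0,$$
so the clipping has no effect.

We claim that stopping loses almost nothing:
$$Y_T\ge\hat X_T-1.\tag{5}$$
Let $n$ be the largest index with $\tau_n\le T$. If there is none, then $Y_T=\hat X_T$. Otherwise $\hat X_T\le-(6n-1)B_0$, and so
$$\hat X_T-Y_T=\sum_{i\le n}\lambda_i(\hat X_T-\hat X_{\tau_i})\le B_0\sum_{i\le n}\lambda_i\big(2-6(n-i)\big).$$
For $n\ge2$, the terms $i=n$ and $i=n-1$ cancel and the others are negative. For $n=1$, the bound is $2\lambda_1B_0\le1$. This proves (5).

Define $\bar Y_t=\sum_i\lambda_iX_{t\wedge\tau_i}$. The difference $Y_t-\bar Y_t$ is a sum of estimation errors with weights $\sum_i\lambda_i\mathbb I\{\tau_i\ge s\}$, and each weight is known before the probe of round $s$. By Lemma 3,
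$$\Big|F_t(\mathbf w)-\sum_j\bar Y^j_t(\mathbf w)\Big|\le\sqrt M\delta_1 .$$

For $t\ge s$, each difference $X_{t\wedge\tau_i}-X_{s\wedge\tau_i}$ is either zero or an increment of $X$ starting at $s$. Thus, if $\mathbf w$ is published after round $s$, then $\bar Y^j_t-\bar Y^j_{s-1}\le g_j+1$.

### B.3 Progress of a Layer

Let
$$R^\circ=400\Lambda^2\big(BL/\varepsilon+\sqrt M\delta_1+M\delta_*\big).$$
The scores of layer $\ell$ are determined by the client coins and the coins of lower layers. Call the layer lucky if the event in Lemma 2 occurs, or if the scores violate the hypotheses of that lemma.

Consider a lucky layer with $R:=R_{\ell-1}\ge R^\circ$, on $\mathcal E$. By (5),
$$F^*\ge R-\sqrt M\delta_1-M\ge R/2 .$$
Also $F_0=0$ and $F^*\le MB\le2^\Lambda$. The combined threshold and query noise is at most $12\Lambda BL/\varepsilon\le F^*/(16\Lambda)$. So Lemma 2 applies, and the published vector has $F_t-F_{s-1}\ge R/(32\Lambda)$.

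Its support has at most $b$ attributes, so we may take $\delta=\delta_*$. By B.2,
$$\sum_j(g_j-\delta_*)_+\ge\frac R{32\Lambda}-2\sqrt M\delta_1-M-M\delta_*\ge\frac R{64\Lambda}.$$
This implies (4), and Lemma 4 completes the proof. ∎

## C Proof of Theorem 2

### C.1 Privacy

Fix a client's coins and incoming messages. In each layer, the increments of $\phi$ are nonnegative and sum to at most $1$. Each round lies in at most $\Lambda$ of the dyadic intervals. So the vector of all noiseless messages has $\ell_1$ norm at most $\Lambda L$ on every stream. Laplace noise of scale $2\Lambda L/\varepsilon$ gives a density ratio of at most $e^\varepsilon$.

### C.2 Accuracy of the Scores

For the analysis, give every scoring task independent client coins for each scale and block. Only the probes for the assigned block are carried out. Then $\phi^j_t(A)$ is defined for every block, and it does not depend on the assignment or the noise in that layer. Put $F_t(A)=\frac1M\sum_j\phi^j_t(A)$.

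Condition on $K$, the client coins and the coins of lower layers. Truncate each Laplace variable symmetrically at $\Lambda$ times its scale, which changes nothing on $\mathcal E$. Then $M(\tilde F_t(A)-F_t(A))$ is a sum of $M$ independent centered variables. With $W=4\Lambda^3L/\varepsilon$, each is bounded by $K^bW$ and has variance at most $K^bW^2$.

Since $K^b\le M$, Freedman's inequality gives, with probability at least $1-2^{-\Lambda}$,
$$\|\tilde F-F\|_\infty\le\Lambda^5L\sqrt{K^b/(\varepsilon^2M)}.\tag{6}$$

### C.3 Choosing the Scale

Let $R^\circ=128\Lambda^7LMh_{\bar K}$. Let $\mathbf w^*$ attain $R:=R_{\ell-1}$, and let $f_K$ be the fraction of clients with $X^j_T(\mathbf w^*)\ge2h_K$.

Call the layer lucky if it draws a scale that maximizes $h_Kf_K$, and then either the event in Lemma 2 occurs or the scores violate the hypotheses of that lemma. There are at most $\Lambda$ scales, so this has conditional probability at least $1/(160\Lambda^4)$.

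Consider a lucky layer with $R\ge R^\circ$, on $\mathcal E$. Consecutive values of $h_K$ differ by a factor of at most $2$. By Lemma 1(a), $X^j_T\le2h_1+L\delta_*$. Hence
$$R\le ML\delta_*+2Mh_{\bar K}+4M\sum_Kh_Kf_K .$$
The first two terms total at most $R/2$. So the chosen scale has $f_K\ge R/(8\Lambda Mh_K)$.

Take a block containing the support of $\mathbf w^*$. Every client counted by $f_K$ has $\hat m_T\ge2h_K-\delta_K\ge h_K$ on this block, and hence $\phi_T=1$. Therefore
$$F^*\ge\frac{R}{8\Lambda Mh_K}\ge16\Lambda^6L\,(K/\bar K)^{r/2}.\tag{7}$$
We have $K^b/(\varepsilon^2M)\le(K/\bar K)^b\le(K/\bar K)^r$. Thus the error in (6) is at most $F^*/(16\Lambda)$. Moreover $1/d\le F^*\le1$ and $F_0=e^{-\Lambda}$. So Lemma 2 applies.

### C.4 Progress of a Layer

Let $A$, $s$ and $t$ be given by Lemma 2. Let $m^j_t$ be the running maximum in (3), computed with $X$ in place of $\hat X$. Then $g_j\ge m^j_t-m^j_s$ and $m^j_s\le m^j_{s-1}+1$. Since $|\hat m-m|\le\delta_K$,
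$$g_j-\delta_K\ge\hat m^j_t-\hat m^j_{s-1}-4\delta_K\ge\mu_K\ln\frac{\phi^j_t}{\phi^j_{s-1}}-4\delta_K .$$
Use $\ln x\ge1-1/x$ and multiply by $\phi^j_t\in(0,1]$. This gives
$$(g_j-\delta_K)_+\ge\mu_K(\phi^j_t-\phi^j_{s-1})-4\delta_K\phi^j_t .$$
Summing over the clients, and using Lemma 2 and (7), we obtain
$$\sum_j(g_j-\delta_K)_+\ge MF_t(A)\Big(\frac{\mu_K}{4\Lambda}-4\delta_K\Big)\ge\frac{M\delta_KF^*}4\ge\frac R{640\Lambda^3}.$$
Lemma 4 now bounds the regret by $\Lambda^{O(1)}M\sqrt{VT/\bar K^r}$. Finally, $\bar K\ge\frac12\min\{d/k,(\varepsilon^2M)^{1/b}\}$ and $r/(2b)=1/\max\{b,2\}$. ∎

## D Proof of Theorem 3

### D.1 The Hard Distributions

Form $b$ groups of $n=\lfloor d/b\rfloor\ge2$ attributes, and set any remaining attributes to zero. A *transversal* $S$ contains one attribute from each group. Let $\mathbf w_S$ have weight $1/(2b)$ on each attribute of $S$.

Let $\mathcal G$ be a family of $r$-sets, each of which meets $r$ different groups. Write $\chi_e(\mathbf x)=\prod_{i\in e}x_i$. For $\rho=1/(12b^2)$ and $0\le\theta|\mathcal G|\le1/2$, define $P_{\mathcal G}$ as follows.

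- With probability $1-\rho$, the example is *clean*. Draw uniform signs $\zeta_1,\dots,\zeta_b$. Every attribute in group $i$ equals $\zeta_i$, and $y=(\rho+\frac1{2b}\sum_i\zeta_i)/(1-\rho)$.
- With probability $\rho$, the example is *scrambled*. The attributes have density $1-\theta\sum_{e\in\mathcal G}\chi_e$ with respect to independent uniform signs, and $y=-1$.

Let $\mathcal L_{\mathcal G}$ denote the expected square loss. Set $\Delta=\rho\theta$ if $b=1$, and $\Delta=\rho\theta/(2b^2)$ otherwise. For a transversal $Q$, let $N_{\mathcal G}(Q)$ count the members of $\mathcal G$ contained in $Q$. For other sets, let $N_{\mathcal G}(Q)=0$.

**Lemma 5.** *For every transversal $S$ and every predictor $f$ that reads a set $Q$ with $|Q|\le b$,*
$$\mathcal L_{\mathcal G}(f)-\mathcal L_{\mathcal G}(\mathbf w_S)\ge\Delta\big(N_{\mathcal G}(S)-N_{\mathcal G}(Q)\big)-C\Delta^2 .$$

*Proof.* Under $P_\emptyset$, the vector $\mathbf x[S]$ is uniform on both kinds of example. Hence $\mathbb E[y\mid\mathbf x[S]]=\mathbf w_S^\top\mathbf x$. The resulting loss is the same for all $S$:
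$$\mathcal L^*=\frac{\rho}{1-\rho}\,\mathbb E(1+\mathbf w_S^\top\mathbf x)^2\le3\rho .$$
Expanding $(1+\mathbf w_S^\top\mathbf x)^2$ gives $\mathcal L_{\mathcal G}(\mathbf w_S)=\mathcal L^*-\Delta N_{\mathcal G}(S)$.

If $Q$ is not a transversal, it misses a group. The clean examples alone then give $\mathcal L_{\mathcal G}(f)\ge1/(4b^2)\ge\mathcal L^*$.

If $Q$ is a transversal, put $D=f-\mathbf w_Q^\top\mathbf x$. With expectations over uniform signs,
$$\mathcal L_{\mathcal G}(f)-\mathcal L_{\mathcal G}(\mathbf w_Q)\ge\mathbb E\big[D^2-4\rho\theta b^2|D|\big]\ge-4\rho^2\theta^2b^4 .$$
This proves the lemma. ∎

### D.2 Lower Bound without Privacy

Let $\mathcal G=\{e\}$, where $e$ has one uniform attribute from each of the first $r$ groups. Compete with $\mathbf w_S$ for some $S\supseteq e$. A prediction *misses* unless its set is a transversal containing $e$. Below, $\theta$ is small enough that $C\Delta\le1/100$. By Lemma 5, a prediction that misses with probability $p$ contributes at least $\Delta(p-1/100)$ to the expected regret.

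Suppose that the algorithm meets $n'\ge T$ independent examples, and take $\theta=c_1\sqrt{V/n'}$ for a small constant $c_1=c_1(b)$. Add the kind of each example to the record of observations. Relative to $P_\emptyset$, an example has likelihood ratio $1-\theta\chi_e$ if it is scrambled and all of $e$ is read. Otherwise its ratio is $1$.

Under $P_\emptyset$, the last sign of $e$ to be read is uniform given the past. So each example of the first type contributes at most $\theta^2$ to the KL divergence. An example covers at most $(b')^r$ of the $n^r$ choices of $e$. The divergence, averaged over $e$, is therefore at most $n'\theta^2(b'/n)^r\le1/8$.

Under $P_\emptyset$, a prediction misses with probability at least $1/2$. By Pinsker's inequality,
$$\text{the expected fraction of misses is at least }1/4.\tag{8}$$
Taking $n'=MT$ gives regret at least $c\sqrt{VMT}$.

Alternatively, give all clients the same $T$ examples and take $\theta=c_1/\sqrt T$. The divergence is at most $T\theta^2\le1/8$, so (8) holds again. This gives regret at least $cM\sqrt T$ and proves (a).

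### D.3 Lower Bounds with Privacy

Take $\theta=c_1\sqrt{V/T}$ and draw one stream from $P_{\{e\}}$. *Active* clients receive this stream. The others receive zeros and so have nonnegative regret. If only client $j$ is active, the whole system is a one-client algorithm, and (8) holds for $j$.

For (b), activate $g=\min\{M,\lceil1/\varepsilon\rceil\}$ clients. Deactivating all of them except $j$ changes the law of $j$'s view by a factor of at most $e^{(g-1)\varepsilon}\le3$. So each active client misses in an expected fraction at least $1/12$ of its rounds. The regret is at least $cg\sqrt{VT}$.

For (c), we use the following factorization. When the streams are independent, the probability of a transcript $\Pi$ of all messages is a product of a server factor and one factor per client. A client's factor is the probability of its outgoing messages, given the incoming messages in $\Pi$. In particular, the law of a client's view given $\Pi$ does not depend on the laws of the other streams.

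Activate the clients independently with probability $f=\min\{1/4,\ 1/(12\varepsilon\sqrt M)\}$. Condition on the stream and on $j$ being active. Let $\mathbb P_0$ be the law of $\Pi$ when all other clients are inactive.

The true law has density $\prod_{i\ne j}(1+fu_i(\Pi))$ with respect to $\mathbb P_0$, where $1+u_i$ is the likelihood ratio for activating client $i$. We have $\mathbb E_0u_i=0$, and local privacy gives $|u_i|\le2\varepsilon$. So the KL divergence is
$$-\sum_{i\ne j}\mathbb E_0\ln(1+fu_i)\le4Mf^2\varepsilon^2\le1/36 .$$
The two laws of $j$'s view are thus within total variation $1/8$. By (8), its expected fraction of misses is at least $1/8$. The regret is at least $cfM\sqrt{VT}$. ∎

## E Proof of Theorem 4

We use the distributions of D.1, where $\mathcal G$ is now a $b$-partite graph. Let $J=\binom b2$ and $\nu=\lfloor b/50\rfloor$. Define $p$ by $n^bp^J=1/10$, so that $p=\Theta(n^{-2/(b-1)})$.

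A *null graph* contains each pair from different groups independently with probability $p$. Draw a uniform transversal $S$. Each client receives an independent null graph, to which all $J$ pairs inside $S$ are added. Its examples are independent draws from the distribution of its own graph.

For small constants $c_2$ and $c_3$, set
$$q=c_2M^{-1/\nu},\qquad \theta=c_3\,q^{3/2}n/\sqrt T .$$
Terms $o(1)$ vanish when first $T\to\infty$ and then $n\to\infty$, with $b,k,M$ fixed. They are uniform over algorithms.

### E.1 Reducing Observations to Edge Queries

**Lemma 6.** *Every procedure that reads $b'$ attributes of each of $T$ examples from $P_{\mathcal G}$ can be simulated, within total variation $o(1)$ for every $\mathcal G$, by querying at most $3qn^2/4$ pairs of $\mathcal G$.*

*Proof.* Clean examples do not depend on $\mathcal G$. On a scrambled example, the next attribute $v$ has conditional mean
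$$-\theta\sum_{v'}\mathbb I\{vv'\in\mathcal G\}\,x_{v'}+O(\theta^2),$$
where $v'$ runs over the attributes already read. Dropping the last term costs $O(T\theta^4)=o(1)$ in total KL divergence.

To generate the resulting process, give each pair $e$ from different groups a stack of independent signs with mean $-b'\theta\,\mathbb I\{e\in\mathcal G\}$. To produce $x_v$, draw $i$ uniformly from $[b']$. If an $i$-th attribute $v'$ has already been read and lies in another group, return $x_{v'}$ times the next sign in the stack of $vv'$. Otherwise return a uniform sign.

Let $n_0=\lceil4b'T/(qn^2)\rceil$. The two possible laws of the first $n_0$ signs of a stack are within total variation $b'\theta\sqrt{n_0}\le q/(4J)$, for small $c_3$. Sample these signs in advance by a maximal coupling, querying the pair only when the common part of the two laws is not used. By a Chernoff bound, this takes at most $qn^2/2$ queries with probability $1-o(1)$. Abort if it would take more.

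Query a pair later only if its first $n_0$ signs run out. At most $b'T$ signs are consumed, so this happens for at most $qn^2/4$ pairs. ∎

### E.2 The Whole Clique Is Rarely Queried

For $\sigma\in\{0,1\}^J$, let $\mathcal G^{S,\sigma}$ be a null graph with the pairs inside $S$ overwritten by $\sigma$. A *pattern* $H$ is a graph on the $b$ groups, and $H(S)$ is its copy inside $S$.

**Lemma 7.** *Fix $\sigma$. An adaptive algorithm that makes at most $qn^2$ queries to $\mathcal G^{S,\sigma}$ queries all pairs inside $S$ with probability at most $Cq^\nu+o(1)$.*

*Proof.* Consider the first moment when the queried pairs inside $S$ contain a matching of size $\nu$. Fix their pattern $H$ and such a matching $H_0\subseteq H$. There are at most $C$ choices. The matching $H_0$ is maximum in $H$, so every edge of $H$ touches one of the $2\nu$ vertices of $H_0$. Call these vertices *roots*.

Up to this moment, the other pairs inside $S$ have not been read. We may therefore overwrite only $H(S)$, which amounts to conditioning a null graph. For $e\in H$ and a pair $(a,a')$ from the two groups of $e$, let $Z_e(a,a')$ be the indicator that this pair has value $\sigma_e$, divided by the probability of that event. Then $\mathbb EZ_e=1$ and $0\le Z_e\le1/p$. The probability in question is at most
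$$\mathbb E_{\mathcal G}\,\mathbb E_S\prod_{e\in H}Z_e(e(S))\prod_{e\in H_0}\mathbb I\{e(S)\text{ is queried}\},\tag{9}$$
where the algorithm now runs on the null graph $\mathcal G$. We remove the factors in three steps. Events of probability $\exp(-n^{\Omega(1)})$ may be ignored, because the integrand is at most $p^{-J}$.

*Non-root vertices.* Fix the attributes at the roots. The average over a non-root group is an average of $n$ independent variables with mean $1$, each at most $p^{-2\nu}\le n^{1/4}$. By a Chernoff bound it is at most $2$, simultaneously for all choices at the roots. Removing all non-root vertices costs a factor of at most $2^b$.

*Root edges outside $H_0$.* Replace their factors $Z_e$ by $1$, one at a time. Fix the attributes at all roots except the endpoints of $e$. The remaining factors that involve these endpoints split as $\alpha(a)\beta(a')$, with $0\le\alpha,\beta\le p^{-2\nu}$. The average of $(Z_e-1)\alpha\beta$ is at most $p^{-4\nu}\|Z_e-1\|_{\rm op}/n$ in absolute value. The other factors are bounded by a product of $Z$'s that has mean $1$ and is independent of the matrix $Z_e$.

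The matrix $Z_e-1$ has independent centered entries bounded by $1/p$. So the expected sum of the fourth powers of its singular values is at most $2n^3p^{-4}$. Each replacement therefore changes (9) by at most
$$Cn^{-1/4}p^{-4\nu-1}=O(n^{-1/4+10/49})=o(1).$$

*Matching edges.* What remains is the product over $e\in H_0$ of $n^{-2}$ times the sum of $Z_e$ over its queried pairs. Each sum has at most $qn^2$ terms, and successive new queries return independent copies of $Z_e$. By a Chernoff bound, each sum is at most $2qn^2$. The product is at most $(2q)^\nu$. ∎

### E.3 Private Messages Reveal Little about the Clique

Let $\mathbb P_0$ be the law of the transcript $\Pi$ when all graphs are null. Fix a client $j$, and let $\psi_\Pi(\mathcal G)$ be the likelihood ratio obtained by fixing its graph to $\mathcal G$. Local $1$-privacy gives $|\ln\psi_\Pi|\le1$. Planting $S$ on this client has likelihood ratio $1+u_{j,S}(\Pi)$, where
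$$u_{j,S}=\mathbb E_{\mathcal G}\,\psi_\Pi(\mathcal G^{S,\mathbf 1})-1 .$$
Since $-\ln(1+u)\le-u+u^2$ for $u\ge-2/3$, the factorization in D.3 shows that planting $S$ on any set of clients gives KL divergence at most $\sum_j\mathbb E_0u_{j,S}^2$.

Expand $\psi_\Pi$ in the orthonormal $p$-biased Fourier basis. Its mean is $1$, so
$$u_{j,S}=\sum_{H\ne\emptyset}u^H_S,\qquad u^H_S=\Big(\frac{1-p}p\Big)^{|H|/2}\widehat{\psi_\Pi}(H(S)).$$
Let $v(H)$ count the non-isolated vertices of $H$. By Parseval's identity,
$$\mathbb E_S(u^H_S)^2\le\frac{C}{n^{v(H)}p^{|H|}} .$$
Unless $H$ is the complete pattern, we have $2|H|<(b-1)v(H)$, and this bound is $o(1)$.

For the complete pattern,
$$u^H_S=(1-p)^J\sum_\sigma(-1)^{J-|\sigma|}\,\mathbb E_{\mathcal G}\,\psi_\Pi(\mathcal G^{S,\sigma}).$$
This is bounded by $C$. Moreover, $\mathbb E_0|u^H_S|$ is at most the $L_1$ norm of the corresponding alternating sum of transcript laws.

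The server and all the other clients, together with client $j$, form one procedure acting on the stream of $j$. Simulate it by Lemma 6. Fix the simulator's coins and the pairs outside $S$. The simulator is then a decision tree in $\sigma$, and every leaf that leaves some coordinate of $\sigma$ unread cancels in the alternating sum. By Lemma 7, $\mathbb E_S\mathbb E_0|u^H_S|\le Cq^\nu+o(1)$.

Combining these bounds, and taking $c_2$ small, gives
$$\mathbb E_S\sum_j\mathbb E_0u_{j,S}^2\le CMq^\nu+o(1)\le1/100 .\tag{10}$$

### E.4 Bounding the Regret

Fix a client $j$, and let $Q$ be its prediction set in a uniformly random round.

Suppose first that $S$ is planted only on $j$. Simulate the system by Lemma 6, and then query the at most $J$ pairs inside $Q$. For large $n$ this uses at most $qn^2$ queries. By Lemma 7, $\mathbb P(Q=S)\le1/100$.

By (10) and Pinsker's inequality, planting $S$ on all the other clients as well changes the transcript law by at most $0.15$ in total variation, on average over $S$. The conditional law of $j$'s view given the transcript does not change. Hence $\mathbb P(Q=S)\le0.16$ on the actual instance.

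The expected number of cliques other than $S$ in the graph of client $j$ is at most
$$\frac1{10}\sum_{v=0}^{b-1}\binom bv\,n^{-v}p^{-\binom v2}=\frac1{10}+o(1).$$
So, with probability at least $1/2$, the set $Q$ is not a clique on a transversal, and $N_{\mathcal G}(Q)\le J-1$.

By Lemma 5, the regret against $\mathbf w_S$ is at least
$$MT\big(\Delta/2-C\Delta^2\big)\ge c\,Mq^{3/2}n\sqrt T$$
for large $T$. Finally, $n=\Theta(\sqrt V)$ because $b$ and $k$ are fixed, and $3/(2\nu)\le150/b$. This proves Theorem 4. ∎
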